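# Invariant ancestors in partial ancestral graphs: a counterexample and a short proof of a corrected criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ancestral graph (PAG) summarizes a Markov equivalence class of maximal ancestral graphs. Theorem 3.1 of Roumpelaki, Borboudakis, Triantafillou and Tsamardinos asserts that $X$ is an ancestor of $Y$ throughout the class exactly when the PAG has a directed path from $X$ to $Y$, or two uncovered potentially directed paths with non-adjacent second vertices. **That theorem is false as stated, so it has no proof at full strength.** We refute its "only if" half on six vertices. We then give a short proof of a corrected criterion, valid for every PAG without selection bias: the two paths may end at any ancestors of $Y$ already found, and the rule is iterated. The proof also produces a single member of the class in which every ancestor of $Y$ is an invariant one.

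## 1 INTRODUCTION

A maximal ancestral graph (MAG) [6] describes causal ancestry among observed variables that may have hidden common causes. Conditional independences determine it only up to Markov equivalence. A causal conclusion drawn from them must therefore hold in the whole class $[\mathcal P]$ represented by a PAG $\mathcal P$.

Let $An_{\mathcal P}$ be the set of pairs $(X,Y)$ of distinct vertices such that $X$ is an ancestor of $Y$ in every member of $[\mathcal P]$. Let $TR_{\mathcal P}$ be the set of pairs joined by a directed path in $\mathcal P$ itself. Roumpelaki et al. [7, Theorem 3.1] state the following criterion, which goes back to a conjecture of Zhang [12].

> **Two-path criterion.** Suppose $(X,Y)\notin TR_{\mathcal P}$. Then $(X,Y)\in An_{\mathcal P}$ if and only if $\mathcal P$ has uncovered potentially directed paths $\langle X,U,\dots,Y\rangle$ and $\langle X,V,\dots,Y\rangle$, with $U\ne V$, such that $\langle U,X,V\rangle$ is an unshielded definite non-collider.

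The "if" half is correct. Mooij and Claassen [5] observed that the argument for the converse is incomplete. Fang et al. [2] proved the analogue for equivalence classes of DAGs and recorded the general case as open. We show that the converse fails, and we prove a replacement that characterizes $An_{\mathcal P}$ under the same assumptions.

Section 2 fixes notation and states the results we cite. Section 3 gives the counterexample. Section 4 reviews related work and proves the corrected criterion, and Section 5 discusses its consequences.

## 2 PRELIMINARIES

As in [7], there is no selection bias, so MAGs have only directed and bi-directed edges. Each vertex counts as its own ancestor. A MAG has no directed cycle and no edge $A\leftrightarrow B$ with $A$ an ancestor of $B$, and any two of its non-adjacent vertices can be m-separated. A vertex set is **ancestral** in a MAG if it contains all parents of its elements.

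The PAG $\mathcal P$ shows the edge marks common to all members of $[\mathcal P]$ and has circles elsewhere. Its edges thus have the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. Those of the last form make up the **circle component**. The symbol $*$ stands for any mark.

Three consecutive vertices $\langle A,B,C\rangle$ of a path form a **collider** if both edges have an arrowhead at $B$. They are **unshielded** if $A$ and $C$ are non-adjacent. A path is **uncovered** if all its consecutive triples are unshielded. A path in $\mathcal P$ is **potentially directed (p.d.)** if none of its edges has an arrowhead at the earlier endpoint. A path $\langle D,Q_1,\dots,Q_j,A,B\rangle$ with $j\ge1$ is **discriminating for $A$** if $D$ is not adjacent to $B$ and each $Q_i$ is both a collider on the path and a parent of $B$.

We use five standard facts.

**F1** ([8]; see [16, Proposition 1]). Markov equivalent MAGs have the same adjacencies and unshielded colliders. If a path is discriminating for $A$ in two equivalent MAGs, then $A$ is a collider on it in both or in neither.

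**F2** ([15]; see [13, Lemma 2]). If $A\,*\!\!\to B\,\circ\!\!-\!\!*\,C$ in $\mathcal P$, then $A\,*\!\!\to C$ in $\mathcal P$.

**F3** ([15]; see [13, Lemmas 3 and 4 and their proofs]). The circle component is chordal. Orienting it as a DAG without unshielded colliders, and replacing every $\circ\!\!\to$ by $\to$, gives a member of $[\mathcal P]$.

**F4** ([16, Lemma 1]; see also [9]). Replacing an edge $A\to B$ of a MAG by $A\leftrightarrow B$ gives an equivalent MAG provided that:

1. there is no other directed path from $A$ to $B$;
2. $C\to A$ implies $C\to B$, and $C\leftrightarrow A$ implies $C\,*\!\!\to B$;
3. no path ending in $A,B$ is discriminating for $A$.

**F5** ([1]). Any ordering of a clique of a chordal graph is the beginning of a **perfect ordering** of the graph, that is, one in which the earlier neighbours of each vertex form a clique. (Dirac's lemma gives two non-adjacent simplicial vertices in every non-complete chordal graph. Repeatedly delete a simplicial vertex outside the clique, and reverse the order of deletion.)

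It is convenient to restate F4. Following [14], call an edge $A\to B$ of a MAG **visible** if there is a path

$$D\,*\!\!\to Q_1\leftrightarrow\cdots\leftrightarrow Q_k=A,\qquad k\ge1,$$

such that every $Q_i$ is a parent of $B$ and $D$ is not adjacent to $B$. We call this path a **witness**.

**Lemma 2.1** *If $A\to B$ is not visible and is the only directed path from $A$ to $B$, then replacing it by $A\leftrightarrow B$ gives an equivalent MAG.*

**Proof** If $C\,*\!\!\to A$, then $C$ is adjacent to $B$, since otherwise this edge is a witness. The absence of directed and almost directed cycles then gives condition 2 of F4. On a discriminating path $\langle D,Q_1,\dots,Q_j,A,B\rangle$ we cannot have $A\to Q_j$, because $Q_j\to B$. Hence $Q_j\leftrightarrow A$, and the part from $D$ to $A$ would be a witness. This gives condition 3. ■

## 3 A COUNTEREXAMPLE TO THE TWO-PATH CRITERION

Let $\mathcal M$ have vertices $X,A,B,C,D,Y$ and the following ten edges:

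$$X\to A,\qquad X\to B,\qquad X\to C,\qquad X\to D,$$
$$A\to B,\qquad A\to C,\qquad B\to D,\qquad C\leftrightarrow D,$$
$$C\to Y,\qquad D\to Y.$$

There is no directed cycle, and neither of $C,D$ is an ancestor of the other. Each of the five non-adjacent pairs can be m-separated: $A$ from $D$ by $\{X,B\}$, $B$ from $C$ by $\{X,A\}$, and $Y$ from each of $X,A,B$ by $\{C,D\}$. So $\mathcal M$ is a MAG.

**Theorem 3.1** *Let $\mathcal P$ be the PAG of $\mathcal M$. Then*

1. *$(X,Y)\in An_{\mathcal P}$;*
2. *$(X,Y)\notin TR_{\mathcal P}$;*
3. *the only uncovered paths from $X$ to $Y$ are $\langle X,C,Y\rangle$ and $\langle X,D,Y\rangle$.*

*Since $C$ and $D$ are adjacent, the "only if" half of the two-path criterion is false.*

**Proof** (1) Take any member of $[\mathcal P]$. By F1, its unshielded triples have the same collider status as in $\mathcal M$.

- The colliders $\langle A,C,D\rangle$ and $\langle B,D,C\rangle$ give $A\,*\!\!\to C$ and $B\,*\!\!\to D$. The non-colliders $\langle A,C,Y\rangle$ and $\langle B,D,Y\rangle$ then give $C\to Y$ and $D\to Y$.
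- The non-collider $\langle C,A,B\rangle$ gives $A\to C$ or $A\to B$. In the second case, the non-collider $\langle A,B,D\rangle$ gives $B\to D$. So $A$ is an ancestor of $Y$.
- The non-collider $\langle A,X,D\rangle$ gives $X\to A$ or $X\to D$. So $X$ is an ancestor of $Y$.

(2) In $\mathcal M$, the only edge into $A$ comes from $X$, which is adjacent to $B$ and $C$. Thus neither $A\to B$ nor $A\to C$ is visible. Each is also the only directed path between its endpoints, so Lemma 2.1 applies to either.

Applying it to $A\to B$ gives a member of $[\mathcal P]$ that is unchanged when we swap $A$ with $B$ and $C$ with $D$. Hence $\mathcal P$ has this symmetry.

Now return to $\mathcal M$ and apply the lemma to $A\to C$. In the result, $X$ is the only parent of $C$ and no edge is into $X$. The lemma therefore applies to $X\to C$ as well, and gives a member in which $C$ has no parents. So $\mathcal P$ has no directed edge into $C$, and by symmetry none into $D$. Every path from $X$ to $Y$ passes through $C$ or $D$, so none is directed in $\mathcal P$.

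(3) The third vertex of an uncovered path from $X$ is not adjacent to $X$, so it is $Y$. The neighbours of $Y$ are $C$ and $D$. ■

The argument in [7] breaks at its last step, which treats a member containing $U\to X$ as inconsistent with $\langle X,U,\dots,Y\rangle$ being p.d. A p.d. path excludes only an arrowhead at $X$ that is shared by *all* members.

## 4 IDENTIFYING INVARIANT ANCESTORS IN PAGS

In the example, $X$ is forced to be an ancestor of $A$ or of $D$, and each of these is forced to be an ancestor of $Y$. This suggests applying the two-path rule to a growing set of targets.

From now on $\mathcal P$ is an arbitrary PAG. A vertex $X\notin\mathbf H$ **forks into** the vertex set $\mathbf H$ if $\mathcal P$ has uncovered p.d. paths $\langle X,U,\dots\rangle$ and $\langle X,V,\dots\rangle$, both ending in $\mathbf H$, with $U$ and $V$ distinct and non-adjacent. Either path may be a single edge. The set $\mathbf H$ is **closed** if no vertex $X\notin\mathbf H$ satisfies either of these conditions:

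- **(C1)** $X\to U$ in $\mathcal P$ for some $U\in\mathbf H$;
- **(C2)** $X$ forks into $\mathbf H$.

### 4.1 Related Work

The soundness of forks is the argument of [7] and [5], which also underlies Zhang's orientation rules R9 and R10 [15]. Fang et al. [2] treat the case in which only DAGs count as members of the class. Li et al. [4] give local characterizations of causal relations with latent variables, which we do not use.

Our proof first orients the circle component and then makes edges bi-directed one at a time. This plan is Zhang's, from his proof of tail completeness [13, 15]. Induction along a discriminating path is also a standard device [16]. The closest later construction is that of Wang, Qin and Zhou [10], who realize prescribed marks at one vertex. The path $\langle C,A,B,D\rangle$ of Section 3 is an "unbridged path" in that line of work (see [11, Definition 1]). Closed sets are analogous to sets that are convex with respect to chordless paths in a chordal graph [3].

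We work with a whole closed set and complete it to a clique. The required orientation then comes directly from F5.

### 4.2 The corrected criterion

**Theorem 4.1** *A vertex set $\mathbf H$ is closed if and only if it is ancestral in some member of $[\mathcal P]$.*

**Proof** ($\Leftarrow$) Let $\mathbf H$ be ancestral in a member $\mathcal M$. Directed edges of $\mathcal P$ occur in $\mathcal M$, which excludes (C1). Suppose $X$ forks into $\mathbf H$ through $U$ and $V$. The triple $\langle U,X,V\rangle$ and all consecutive triples on the two paths are unshielded and are not colliders in $\mathcal P$. By F1 they are non-colliders in $\mathcal M$. So one of the paths starts with a directed edge out of $X$, and each edge then forces the next to be directed. Thus $X$ is an ancestor of a vertex of $\mathbf H$, contradicting $X\notin\mathbf H$.

($\Rightarrow$) Let $\mathbf H$ be closed.

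*Step 1: orient the circles.* Define an undirected graph $G$ on the vertices of $\mathcal P$. We say "linked" for adjacency in $G$ and keep "adjacent" for $\mathcal P$. Link every two vertices of $\mathbf H$. Link $W\notin\mathbf H$ to $A$ if $W\,\circ\!\!-\!\!\circ\,A$, or if $W\,\circ\!\!\to A$ and $A\in\mathbf H$.

> **(a)** Two vertices $A,B$ linked to the same $W\notin\mathbf H$ are linked if and only if they are adjacent.

If both lie in $\mathbf H$, they are linked, and they are adjacent because $W$ does not fork into $\mathbf H$. Otherwise, say $A\notin\mathbf H$, so that $A\,\circ\!\!-\!\!\circ\,W$. Linked then implies adjacent by definition. Conversely, an edge between $A$ and $B$ has no arrowhead at $A$, since F2 would give $B\,*\!\!\to W$. If $B\notin\mathbf H$, the same holds at $B$, so $A\,\circ\!\!-\!\!\circ\,B$. If $B\in\mathbf H$, closedness excludes $A\to B$. In both cases $A$ and $B$ are linked, which proves (a).

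The graph $G$ is chordal. Indeed, a chordless cycle of length at least four must meet $\mathbf H$, by F3. As $\mathbf H$ is a clique of $G$, the cycle reads $A,W_1,\dots,W_k,B$, where $k\ge2$, all $W_i\notin\mathbf H$, and $A,B\in\mathbf H$ are possibly equal. By (a), its triples centred at the $W_i$ are unshielded in $\mathcal P$. Then $W_1$ forks into $\mathbf H$ along $\langle W_1,A\rangle$ and $\langle W_1,\dots,W_k,B\rangle$, a contradiction.

Take a perfect ordering of the circle component restricted to $\mathbf H$. By F5, extend it to a perfect ordering of $G$ in which $\mathbf H$ comes first. Then (a) gives:

> **(b)** For $W\notin\mathbf H$, the earlier vertices linked to $W$ are pairwise adjacent.

Direct every $\circ\!\!-\!\!\circ$ edge from its earlier to its later endpoint, and replace every $\circ\!\!\to$ by $\to$. Two parents of a vertex in the oriented circle component are adjacent: inside $\mathbf H$ by the choice of ordering, and outside $\mathbf H$ by (b). By F2, the edge joining them is also in the circle component. So F3 shows that the result $\mathcal M_0$ is a member of $[\mathcal P]$.

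*Step 2: remove the directed edges entering $\mathbf H$.* Call $W\to U$ **entering** if $W\notin\mathbf H$ and $U\in\mathbf H$. Every entering edge of $\mathcal M_0$ is $W\,\circ\!\!\to U$ in $\mathcal P$, because $\mathbf H$ is closed and comes first. Among the members of $[\mathcal P]$ obtained from $\mathcal M_0$ by making zero or more entering edges bi-directed, let $\mathcal M$ have the fewest entering edges. We show that it has none, so that $\mathbf H$ is ancestral in it.

Call an arrowhead of $\mathcal M$ **new** if it is absent from $\mathcal P$. By construction:

> **(c)** If $D\,*\!\!\to Q$ has a new arrowhead at $Q$, then $D$ is earlier than $Q$ and linked to it. If moreover $Q\in\mathbf H$, the edge is $D\to Q$ in $\mathcal M$ and $D\,\circ\!\!-\!\!\circ\,Q$ in $\mathcal P$.

Suppose $\mathcal M$ has an entering edge. Choose one, $W\to U$, whose endpoints are closest in a topological ordering of $\mathcal M$. There is no other directed path from $W$ to $U$, since it would contain an entering edge with closer endpoints. By Lemma 2.1 and the choice of $\mathcal M$, the edge $W\to U$ is visible. Take a shortest witness

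$$D\,*\!\!\to Q_1\leftrightarrow\cdots\leftrightarrow Q_k=W.$$

We claim that the arrowhead at $Q_1$ on its first edge is not new. Suppose it is.

- If $Q_1\notin\mathbf H$, then $Q_1\to U$ is entering. So both $D$ and $U$ are earlier than $Q_1$ and linked to it. By (b) they are adjacent, contrary to the definition of a witness.
- If $Q_1\in\mathbf H$, then $k\ge2$. By (c), $\mathcal M$ has $D\to Q_1$ and $\mathcal P$ has $Q_2\,*\!\!\to Q_1\,\circ\!\!-\!\!\circ\,D$. Hence $Q_2\,*\!\!\to D$ by F2. In $\mathcal M$ this edge is not $Q_2\to D$, because $D\to Q_1\leftrightarrow Q_2$. So $D\leftrightarrow Q_2$, and omitting $Q_1$ gives a shorter witness.

This proves the claim. We now show by induction on $i$ that $Q_i\to U$ is in $\mathcal P$, and hence that $Q_i\in\mathbf H$ by closedness.

For $i=1$, every member has $D\,*\!\!\to Q_1$ and the unshielded non-collider $\langle D,Q_1,U\rangle$. So every member has $Q_1\to U$.

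For $i>1$, the vertices $Q_1,\dots,Q_{i-1}$ lie in $\mathbf H$. By (c) and the claim, none of their arrowheads on the witness is new. Thus $\langle D,Q_1,\dots,Q_i,U\rangle$ is discriminating for $Q_i$ in every member. Since $Q_i$ is a non-collider on it in $\mathcal M$, F1 shows that every member has $Q_i\to U$ or $Q_i\to Q_{i-1}\to U$. Either way $Q_i$ is an ancestor of $U$, so their edge is $Q_i\to U$.

Taking $i=k$ gives $W\in\mathbf H$, a contradiction. ■

**Corollary 4.2** *Start with $\mathbf H=\{Y\}$, and add vertices satisfying (C1) or (C2), in any order, until none is left. Call the result $\mathrm{cl}(Y)$. For $X\neq Y$,*

$$(X,Y)\in An_{\mathcal P}\iff X\in\mathrm{cl}(Y).$$

*Moreover, in some member of $[\mathcal P]$ the set of ancestors of $Y$ is exactly $\mathrm{cl}(Y)$.*

**Proof** In any member, the ancestors of $Y$ form an ancestral set, which is closed by Theorem 4.1. By induction it contains every vertex that the procedure adds. Conversely, $\mathrm{cl}(Y)$ is closed, so it is ancestral in some member. There it contains all ancestors of $Y$. ■

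In the example of Section 3, (C1) adds $C$ and $D$. Then $A$ forks along $\langle A,C\rangle$ and $\langle A,B,D\rangle$, and $B$ is added symmetrically. Finally $X$ forks along the edges $\langle X,A\rangle$ and $\langle X,D\rangle$.

## 5 DISCUSSION

The criterion of [7] finds the vertices that can be added by using (C1) alone, or by using (C2) once on $\{Y\}$. Its valid half is therefore contained in Corollary 4.2. Theorem 3.1 shows that it can miss invariant ancestors even when the PAG is free of statistical errors. Applying the two rules repeatedly recovers all of them.

The corrected criterion can be tested in polynomial time. Allow forks to use p.d. walks whose consecutive triples have distinct, non-adjacent ends. The ($\Leftarrow$) argument of Theorem 4.1 is unchanged, and a set closed for walks is closed for paths, so the procedure returns the same set. Finding such walks is a reachability problem on ordered pairs of adjacent vertices.

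Like [7], we assume that $\mathcal P$ is the complete PAG of a class of MAGs without undirected edges. Selection bias is not covered.

## References

[1] G. A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25:71–76, 1961.

[2] Z. Fang, Y. Liu, Z. Geng, S. Zhu, and Y. He. A local method for identifying causal relations under Markov equivalence. *Artificial Intelligence*, 305, 2022. arXiv:2102.12685.

[3] M. Farber and R. E. Jamison. Convexity in graphs and hypergraphs. *SIAM Journal on Algebraic and Discrete Methods*, 7(3):433–444, 1986.

[4] Z. Li, Z. Liu, F. Xie, H. Zhang, C. Liu, and Z. Geng. Local identifying causal relations in the presence of latent variables. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267:35390–35418, 2025.

[5] J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, 2020. arXiv:2005.00610.

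[6] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

[7] A. Roumpelaki, G. Borboudakis, S. Triantafillou, and I. Tsamardinos. Marginal causal consistency in constraint-based causal learning. In *UAI Workshop on Causation: Foundation to Application*, 2016.

[8] P. Spirtes and T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *Proceedings of the 6th International Workshop on Artificial Intelligence and Statistics*, 1996.

[9] J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, pages 591–598, 2005.

[10] T.-Z. Wang, T. Qin, and Z.-H. Zhou. Sound and complete causal identification with latent variables given local background knowledge. In *Advances in Neural Information Processing Systems 35*, 2022.

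[11] T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

[12] J. Zhang. *Causal Inference and Reasoning in Causally Insufficient Systems*. PhD thesis, Carnegie Mellon University, 2006.

[13] J. Zhang. A characterization of Markov equivalence classes for directed acyclic graphs with latent variables. In *Proceedings of the 23rd Conference on Uncertainty in Artificial Intelligence*, 2007. arXiv:1206.5282.

[14] J. Zhang. Causal reasoning with ancestral graphs. *Journal of Machine Learning Research*, 9:1437–1474, 2008.

[15] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172(16–17):1873–1896, 2008.

[16] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, pages 667–674, 2005. arXiv:1207.1419.
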